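# A SHORT DERIVATION OF THE ERROR EXPANSIONS FOR BETA KERNEL SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the bias, variance and mean integrated squared error expansions for the two beta kernel regression smoothers of Chen (2000). The setting is his: a regular fixed design on $[0,1]$ with a positive Lipschitz density, a Lipschitz variance function and a twice continuously differentiable curve. One inequality, valid for every log-concave kernel, replaces the case analysis behind the variance formula. The mean integrated squared error expansion is obtained for bandwidths with $b\to0$ and $n^2b\to\infty$, whereas the original proof requires $nb^2\to\infty$. Three remainder terms and one boundary constant in the original pointwise formulae are corrected.

*Key words and phrases:* Beta kernels, Gasser-Müller estimator, log-concavity, mean integrated squared error, Wallis integral.

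## 1. Introduction

A symmetric kernel placed near an end of the design interval loses part of its mass, and the resulting curve estimate is badly biased there. Building on Brown and Chen (1999), Chen (2000) avoided this by inserting beta densities into the estimator of Gasser and Müller (1979). His main result is an expansion of the mean integrated squared error of two such smoothers, which gives the rate $n^{-4/5}$, together with the pointwise bias and variance formulae that lead to it.

The hard part is the variance. A beta kernel with bandwidth $b$ has width of order $b^{1/2}$ in the interior and $b$ at the ends, and its derivative can be unbounded. Chen (2000) assumed $nb^2\to\infty$ and controlled a Riemann sum by dividing the ranges of both the estimation point and the summation index. Bertin and Klutchnikoff (2010) used his kernel bounds, which come from Stirling's formula, in density estimation. The closest later work that we know of is Daayeb, Genest, Khardani, Klutchnikoff and Ouimet (2025), who extended the first smoother to the simplex, again treating the variance through the mean value theorem. In one dimension they assume $nb\to\infty$ and a positive variance function, and their boundary formula covers $x/b\to\kappa>2$.

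This paper shows that no bound on the derivative of the kernel is needed. A log-concave density has total variation at most twice its height, and height at most twice the integral of its square. These two facts control the discretization error at all points of $[0,1]$ and for both smoothers at once. The bias then takes one integration by parts, and the integral of the squared kernel is expressed through Wallis integrals. These tools are classical and are credited where they are used. Beyond calculus and elementary probability, we take for granted only the beta integral and Legendre's duplication formula.

Section 2 sets out the estimators and the assumptions. Sections 3 and 4 give the pointwise and integrated expansions, and Section 5 applies them to the modified smoother. Section 6 compares the proof and the statements with the original ones, and Section 7 treats density estimation. Three short derivations in the Appendix complete the proof. Equation (3.4) of Chen (2000) is cited as (C3.4), and so on.

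## 2. Beta Kernel Estimators

Consider fixed design points $0\le x_1\le\cdots\le x_n\le1$ and responses

$$y_i=m(x_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{2.1}$$

with uncorrelated, centred errors of variance $\sigma^2(x_i)$. Put $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ for $0<i<n$. The cell $I_i=[s_{i-1},s_i]$ contains $x_i$. Write $\delta_i$ for its length and $\delta=\max_i\delta_i$. We study the estimators

$$\hat m(x)=\sum_{i=1}^n y_i\int_{I_i}K(t)\,dt,\qquad K(t)=\frac{t^p(1-t)^q}{B(p+1,q+1)}, \tag{2.2}$$

where, for each $b$, the exponents are continuous functions of $x\in[0,1]$ such that

$$p,q\ge0,\qquad |p-x/b|\le2,\qquad |q-(1-x)/b|\le2. \tag{2.3}$$

Chen's first smoother $\hat m_1$ has $p=x/b$ and $q=(1-x)/b$. His second smoother $\hat m_2$ also satisfies (2.3); see Section 5.

With $f$ denoting the design density, our standing assumptions are

$$\begin{aligned}
&\text{(i) } m''\in C[0,1],\ f \text{ and } \sigma^2 \text{ are Lipschitz on } [0,1], \text{ and } \min f>0;\\
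&\text{(ii) } \delta=O(n^{-1}), \text{ and } \delta_i=\{nf(x_i)\}^{-1}+O(n^{-2}) \text{ uniformly for } 1<i<n;\\
&\text{(iii) } b\to0 \text{ as } n\to\infty.
\end{aligned} \tag{2.4}$$

Condition (ii) says that the design is generated by $f$. It follows from the spacing relation used in the derivation of (C3.4), and it asks less of the two end cells. It holds, for example, when $\int_0^{x_i}f$ equals $i/n$, $(i-\frac12)/n$ or $(i-1)/(n-1)$. Further conditions on $b$ are stated where they are needed.

We write $v=\sigma^2/f$, which is a Lipschitz function. Integrals without limits are over $[0,1]$, and $C$ denotes constants free of $x$, $n$ and $b$. Bounds are meant for large $n$. Order terms are uniform in $x$ unless a point or a sequence of points is specified.

## 3. Local Properties

Throughout this section (2.3) and (2.4) are in force. Put

$$\mu=\frac{p+1}{p+q+2},\qquad A=\int K^2 .$$

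Let $T$ and $T^*$ have densities $K$ and $K^2/A$. As in Chen (2000), we use the fact that $T^*$ is again a beta variable, with parameters $2p+1$ and $2q+1$. The first derivation in the Appendix gives

$$E(Z-x)=O(b)\quad\text{and}\quad E(Z-x)^2=O(b)\qquad\text{for } Z=T \text{ and } Z=T^*, \tag{3.1}$$

$$E\,m(T)-m(x)=(\mu-x)m'(x)+\tfrac12bx(1-x)m''(x)+o(b). \tag{3.2}$$

Since $x_i\in I_i$, we have $|E\hat m(x)-E\,m(T)|\le\delta\max|m'|$. Hence, uniformly on $[0,1]$,

$$\mathrm{Bias}\{\hat m(x)\}=(\mu-x)m'(x)+\tfrac12bx(1-x)m''(x)+o(b)+O(n^{-1}). \tag{3.3}$$

Within $2b$ of an end point, the $o(b)$ in (3.2) and (3.3) is $O(b^2)$. For $\hat m_1$ we have $\mu-x=b(1-2x)/(1+2b)$, so (3.3) is (C3.2).

The key step for the variance is the pair of bounds

$$n\,\mathrm{Var}\{\hat m(x)\}\le CA,\qquad \Big|\,n\,\mathrm{Var}\{\hat m(x)\}-\int vK^2\Big|\le \frac{CA^2}{n}. \tag{3.4}$$

The second derivation in the Appendix proves them for every continuous log-concave density $K$ on $[0,1]$. Now $\int vK^2=A\,Ev(T^*)$, and $|Ev(T^*)-v(x)|\le CE|T^*-x|=O(b^{1/2})$ by (3.1). Thus, uniformly on $[0,1]$,

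$$\mathrm{Var}\{\hat m(x)\}=n^{-1}A\,\{v(x)+O(b^{1/2}+A/n)\}. \tag{3.5}$$

To evaluate $A$, let $W(z)=\Gamma(2z+1)/\{4^z\Gamma^2(z+1)\}$. The third derivation gives

$$\max(1,\pi z)\le W^{-2}(z)\le\pi(z+\tfrac12)\qquad\text{for } z\ge0, \tag{3.6}$$

$$A=\frac{W(p)}{2b\sqrt{1-x}}\,\{1+O(b)\}\qquad\text{uniformly for } 0\le x\le\tfrac12. \tag{3.7}$$

For $x\ge\frac12$, interchange $(x,p)$ and $(1-x,q)$. By (2.3) and (3.6), $W(p)\le1$ and $(x/b)W^2(p)\le(p+2)W^2(p)\le3$. Therefore

$$A\le Cb^{-1}\quad\text{and}\quad A\le C\{bx(1-x)\}^{-1/2}. \tag{3.8}$$

Along any sequence of points $x$, (3.6) and (3.7) also give

$$A\sim\begin{cases}\{4\pi bx(1-x)\}^{-1/2} & \text{if } x/b\to\infty \text{ and } (1-x)/b\to\infty,\\[3pt] W(\kappa)/(2b) & \text{if } p \text{ or } q\to\kappa<\infty.\end{cases} \tag{3.9}$$

If in addition $nb\to\infty$, then (3.8) makes the remainder in (3.5) uniformly $o(1)$. In that case

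$$\mathrm{Var}\{\hat m(x)\}=\begin{cases}\dfrac{v(x)+o(1)}{2\sqrt\pi\,nb^{1/2}\sqrt{x(1-x)}} & \text{if } x/b\to\infty \text{ and } (1-x)/b\to\infty,\\[12pt] \dfrac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}\,\dfrac{v(x)+o(1)}{nb} & \text{if } p \text{ or } q\to\kappa<\infty.\end{cases} \tag{3.10}$$

For $\hat m_1$ these are the two leading terms in (C3.6).

## 4. Global Properties

Assume now (2.3), (2.4) and $n^2b\to\infty$. At a fixed $x\in(0,1)$, (3.9) shows that $A/n\to0$. So by (3.5),

$$nb^{1/2}\,\mathrm{Var}\{\hat m(x)\}\to v(x)\{4\pi x(1-x)\}^{-1/2}.$$

By (3.4) and (3.8), the left side is at most the integrable function $C\{x(1-x)\}^{-1/2}$. Dominated convergence, which Daayeb et al. (2025) also use at this stage, yields

$$nb^{1/2}\int\mathrm{Var}\{\hat m(x)\}\,dx\to V=\frac1{2\sqrt\pi}\int\frac{\sigma^2(x)}{f(x)\sqrt{x(1-x)}}\,dx. \tag{4.1}$$

By (3.3), the squared bias of $\hat m_1$ integrates to $B_1b^2+o(b^2)+O(n^{-1})$, where

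$$B_1=\int\{(1-2x)m'(x)+\tfrac12x(1-x)m''(x)\}^2dx.$$

Since $n^{-1}=o(n^{-1}b^{-1/2})$, we obtain the main result for the first smoother: *under (2.4) and $n^2b\to\infty$,*

$$MISE(\hat m_1)=B_1b^2+Vn^{-1}b^{-1/2}+o(b^2+n^{-1}b^{-1/2}). \tag{4.2}$$

This is (C4.1) under a weaker bandwidth condition. Indeed $n^2b\to\infty$ says only that the factor $n^{-1}b^{-1/2}$ in the variance term tends to zero.

## 5. The Modified Estimator

For $b<1/4$ and $0\le x\le 2b$, let

$$\rho(x,b)=2b^2+2.5-\sqrt{4b^4+6b^2+2.25-x^2-x/b}.$$

The smoother $\hat m_2$ of (C5.1) is (2.2) with $p=p(x)$ and $q=p(1-x)$, where

$$p(x)=\begin{cases}\rho(x,b)-1 & \text{if } x\le2b,\\ x/b-1 & \text{if } x>2b.\end{cases}$$

As $\rho$ increases from $1$ to $2$ on $[0,2b]$, condition (2.3) holds. Hence (3.1)–(3.10) and (4.1) apply to $\hat m_2$ as they stand.

On $[2b,1-2b]$ we have $\mu=x$, so the first term of (3.3) vanishes. On the two remaining intervals the bias is $(\mu-x)m'(x)+O(b^2+n^{-1})$. Here

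$$\mu-x=b\,\frac{(1-x)\{\rho(x,b)-x/b\}}{1+b\rho(x,b)-x}=O(b)\qquad\text{for } x\le2b,$$

and $\mu-x$ changes sign under $x\mapsto1-x$. If $x/b$ or $(1-x)/b$ tends to $c<\infty$, the value of $\kappa$ in (3.10) is

$$\kappa=\tfrac32-\sqrt{\tfrac94-c}\quad\text{for } c\le2,\qquad \kappa=c-1\quad\text{for } c\ge2. \tag{5.1}$$

The two end intervals have total length $4b$, so they contribute only $O(b^3+n^{-2})$ to the integrated squared bias. Put $B_2=\frac14\int\{x(1-x)m''(x)\}^2dx$. Then (3.3) and (4.1) give the main result for the second smoother: *under (2.4) and $n^2b\to\infty$,*

$$MISE(\hat m_2)=B_2b^2+Vn^{-1}b^{-1/2}+o(b^2+n^{-1}b^{-1/2}). \tag{5.2}$$

For $j=1,2$, if $B_j$ and $V$ are positive, the leading terms are smallest at $b_j^\star=\{V/(4B_jn)\}^{2/5}$. This bandwidth satisfies our conditions and gives

$$MISE(\hat m_j)=\tfrac54V^{4/5}(4B_j)^{1/5}n^{-4/5}+o(n^{-4/5}).$$

We have thus recovered (C4.2) and (C5.2)–(C5.4).

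## 6. Comparison with the Original Derivation

The derivation of (C3.4) separates $x\le b^{1-\epsilon}$ from $x>b^{1-\epsilon}$ and, in the first case, cuts the Riemann sum into three pieces. It uses two bounds on the height of the kernel and two on its increments. All of this is replaced by (A.3)–(A.5) below. Stirling's formula, the monotonicity of its error ratio and the splitting of the integrated variance are not needed. The modified smoother, whose derivations were omitted in the original, needs no separate analysis.

The integrated expansions agree exactly with Chen's. Our pointwise formulae differ from his in four places, and in each the printed version fails under his assumptions. The remarks below are not part of the proof. In them $nb^2\to\infty$, so that $n^{-1}=o(b^2)$ and $A/n=o(b)$, and the examples use $f=1$ and $x_i=(i-\frac12)/n$. At $x=\frac12$, (A.3) and (3.8) bound the densities of $T$ and $T^*$ by $4A=O(b^{-1/2})$. So for some $c>0$,

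$$P(|Z-\tfrac12|\ge cb^{1/2})\ge\tfrac12\qquad\text{for } Z=T \text{ and } Z=T^*. \tag{6.1}$$

(a) The remainder in (C3.4) is printed as $O(b+n^{-1})$. Take $\sigma^2(t)=1+|t-\frac12|$ and $x=\frac12$. By (3.4) the remainder is $E|T^*-\frac12|+o(b)$, so (6.1) shows that the $b^{1/2}$ in (3.5) cannot be improved. The printed order is correct if $v'$ is Lipschitz, because (3.1) then gives $Ev(T^*)=v(x)+O(b)$.

(b) The interior bias of $\hat m_2$ is printed with remainder $O(b^2)$. For $m(t)=|t-\frac12|^3$ and $x=\frac12$, the remainder is $E|T-\frac12|^3+O(n^{-1})$, which is at least of order $b^{3/2}$ by (6.1). The printed order is correct if $m'''$ is Lipschitz. In that case $G(x,\cdot)$ in (A.2) has a uniformly Lipschitz derivative, and so $EG(x,T)=G(x,x)+O(b)$.

(c) The relative error in (C3.6) is printed as $O(n^{-1})$. For $\hat m_1$ with $\sigma^2=1$ and $x=0$, we have $A=(1+b)^2/\{b(2+b)\}$. Then (3.4) gives $2nb\,\mathrm{Var}\{\hat m_1(0)\}=1+\frac32b+o(b)$, and $b$ is not $O(n^{-1})$.

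(d) The boundary variance of $\hat m_2$ is printed with constant $\frac12$ for every finite limit of $x/b$. By (3.10) the constant is $W(\kappa)/2$, with $\kappa$ as in (5.1). The two agree only when $x/b\to0$.

## 7. Extension to Density Estimation

Let $X_1,\ldots,X_n$ be independent with a density $f$ on $[0,1]$ such that $f''\in C[0,1]$. Put $\hat f(x)=n^{-1}\sum_iK(X_i)$ with either of the two kernels, as in Chen (1999), and let $b\to0$. No discretization is involved, since

$$E\hat f(x)=Ef(T),\qquad n\,\mathrm{Var}\{\hat f(x)\}=A\,Ef(T^*)-\{Ef(T)\}^2.$$

The bias is therefore (3.2) with $f$ in place of $m$, and (3.1) gives $n\,\mathrm{Var}\{\hat f(x)\}=A\{f(x)+O(b^{1/2})\}+O(1)$. Integrating as before yields (4.2) and (5.2), with $f$ replacing $m$ in $B_j$ and replacing $\sigma^2/f$ in $V$.

## Appendix

**Derivation of (3.1) and (3.2).**

Put $\lambda=(p+q+2)^{-1}$. The function $\lambda t(1-t)K(t)$ vanishes at $0$ and $1$ and has derivative $(\mu-t)K(t)$. Integration by parts gives, for $h\in C^1[0,1]$,

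$$E\{(T-\mu)h(T)\}=\lambda E\{T(1-T)h'(T)\}. \tag{A.1}$$

This is the Stein identity for the beta distribution; see Goldstein and Reinert (2013) and Döbler (2015).

Taking $h=1$ and $h(t)=t-\mu$ shows that $ET=\mu$ and $\mathrm{Var}\,T\le\lambda/4$. By (2.3), $\lambda=b+O(b^2)$ and $\mu=x+O(b)$. When $p$ and $q$ are doubled we still have $\lambda=O(b)$ and $\mu=x+O(b)$. This proves (3.1).

Next take $h(t)=\int m'\{\mu+u(t-\mu)\}\,du$, so that $(t-\mu)h(t)=m(t)-m(\mu)$. Then (A.1) reads

$$E\,m(T)-m(\mu)=\lambda\,EG(\mu,T),\qquad G(s,t)=t(1-t)\int u\,m''\{s+u(t-s)\}\,du. \tag{A.2}$$

The function $G$ is bounded and uniformly continuous on $[0,1]^2$. By (3.1) and Chebyshev's inequality, $(\mu,T)-(x,x)\to0$ in probability, uniformly in $x$. Hence, uniformly,

$$EG(\mu,T)=G(x,x)+o(1)=\tfrac12x(1-x)m''(x)+o(1).$$

Adding $m(\mu)-m(x)=(\mu-x)m'(x)+O(b^2)$ to (A.2) gives (3.2).

Within $2b$ of an end point, $|EG(\mu,T)|\le CE\{T(1-T)\}\le C\min(\mu,1-\mu)=O(b)$ and $G(x,x)=O(b)$. The remainder there is therefore $O(b^2)$.

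**Derivation of (3.4).**

Since $p,q\ge0$, the density $K$ is continuous and log-concave on $[0,1]$. We use nothing else about it. Let $M=K(t_0)$ be its maximum. Log-concavity gives $MK(t)\le K^2\{(t+t_0)/2\}$, and integrating over $t$ gives

$$M\le2A. \tag{A.3}$$

This inequality is a special case of Theorem IV.1 of Bobkov and Madiman (2011).

Let $\bar K$ be the step function obtained by averaging $K$ over each cell. On a cell, $|\bar K-K|$ is at most the oscillation of $K$ there. Because $K$ is unimodal, these oscillations sum to at most $2M$. So, as in the classical error bound for Riemann sums of functions of bounded variation,

$$\int|\bar K-K|\le2M\delta. \tag{A.4}$$

Let $v_n$ be the step function equal to $n\delta_i\sigma^2(x_i)$ on $I_i$. By (2.4), $0\le v_n\le C$, and $|v_n-v|\le C/n$ outside the two end cells. Those cells have total length $O(n^{-1})$, so $\int|v_n-v|\le C/n$. As the errors are uncorrelated,

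$$n\,\mathrm{Var}\{\hat m(x)\}=n\sum_{i=1}^n\sigma^2(x_i)\Big(\int_{I_i}K\Big)^2=\int v_n\bar KK.$$

The Cauchy-Schwarz inequality on each cell gives $\int\bar KK\le A$, and the first bound in (3.4) follows. For the second, (A.4) and (A.3) give

$$\Big|\int v_n\bar KK-\int vK^2\Big|\le CM\int|\bar K-K|+M^2\int|v_n-v|\le\frac{CM^2}{n}\le\frac{4CA^2}{n}. \tag{A.5}$$

**Derivation of (3.6) and (3.7).**

By the duplication formula $\sqrt\pi\,\Gamma(2z+1)=4^z\Gamma(z+\frac12)\Gamma(z+1)$ and the beta integral,

$$W(z)=\frac{\Gamma(z+\frac12)}{\sqrt\pi\,\Gamma(z+1)}=\frac2\pi\int_0^{\pi/2}\sin^{2z}\theta\,d\theta\qquad\text{for } z>-\tfrac12.$$

Thus $W$ is decreasing, $W(0)=1$, and $W(z-\frac12)W(z)=1/(\pi z)$ for $z>0$. For such $z$,

$$\frac1{\pi(z+\frac12)}=W(z)W(z+\tfrac12)\le W^2(z)\le W(z-\tfrac12)W(z)=\frac1{\pi z},$$

and (3.6) follows. This is Wallis's argument; see also Wendel (1948) for the inequality.

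With $\nu=p+q+1$, the definition of $W$ gives the exact formula

$$A=\frac{\Gamma(2p+1)}{\Gamma^2(p+1)}\,\frac{\Gamma(2q+1)}{\Gamma^2(q+1)}\,\frac{2\nu\,\Gamma^2(\nu+1)}{\Gamma(2\nu+1)}=\frac{\nu\,W(p)W(q)}{2W(\nu)}. \tag{A.6}$$

For $x\le\frac12$, (2.3) gives $b\nu=1+O(b)$ and $bq=(1-x)\{1+O(b)\}$. By (3.6), $W(q)/W(\nu)=(1-x)^{-1/2}\{1+O(b)\}$. Substitution in (A.6) proves (3.7).

Although we did not need it, the explicit bound (C3.5) also follows. By Hölder's inequality $W$ is log-convex, so $\pi zW^2(z)=W(z)/W(z-\frac12)$ is nondecreasing. For $p,q>0$ this gives $W(q)/W(\nu)\le(\nu/q)^{1/2}$, and hence $A\le\nu^{3/2}/(2\sqrt{\pi pq})$. With $p=x/b$ and $q=(1-x)/b$, this is (C3.5) for every $b>0$.

## References

Bertin, K. and Klutchnikoff, N. (2010). Minimax properties of beta kernel density estimators. arXiv:1001.2477.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57**, 4940-4954.

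Brown, B. M. and Chen, S. X. (1999). Beta-Bernstein smoothing for regression curves with compact supports. *Scand. J. Statist.* **26**, 47-59.

Chen, S. X. (1999). Beta kernel estimators for density functions. *Comput. Statist. Data Anal.* **31**, 131-145.

Chen, S. X. (2000). Beta kernel smoothers for regression curves. *Statist. Sinica* **10**, 73-91.

Daayeb, H., Genest, C., Khardani, S., Klutchnikoff, N. and Ouimet, F. (2025). On the Dirichlet-kernel Gasser-Müller estimator and its competitors for fixed design regression on the simplex. arXiv:2502.08461.

Döbler, C. (2015). Stein's method of exchangeable pairs for the Beta distribution and generalizations. *Electron. J. Probab.* **20**. arXiv:1411.4477.

Gasser, Th. and Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation* (Edited by Th. Gasser and M. Rosenblatt), 23-68. Springer, Heidelberg.

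Goldstein, L. and Reinert, G. (2013). Stein's method for the Beta distribution and the Pólya-Eggenberger urn. *J. Appl. Probab.* **50**, 1187-1205.

Wendel, J. G. (1948). Note on the gamma function. *Amer. Math. Monthly* **55**, 563-564.
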